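\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\Disp}{\operatorname{Disp}}
\newcommand{\E}{\mathbb E}
\newcommand{\Det}{\textsc{Det-Sync}}
\newcommand{\Rand}{\textsc{Rand-Sync}}

\title{Optimal Regret--Refresh Tradeoffs for\\ Age-of-Intelligence Synchronization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A device that caches a changing server model loses utility while its copy is stale and pays $c$ for each refresh. Wan et al.\ bound the joint cost over $H=T-1$ rounds by $2\sqrt{cHW}$ when the total model variation $W$ is known in advance. We give two policies that do not know $W$. The randomized policy has expected cost at most $(1+o(1))\sqrt{2cHW}+O(c\ln\ln T)$, and the deterministic policy has cost at most $2\sqrt{cHW}$. The same policies compete with the best offline schedule for the realized path, with respective ratios
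\[
\frac{\ln T}{\ln\ln T+O(1)}\qquad\text{and}\qquad\frac{\ln T}{\ln\ln T-\ln\ln\ln T+O(1)} .
\]
We prove matching lower bounds for both constants and both ratios. Thus the two criteria can be optimized at once, and randomization changes the second-order term of the competitive ratio but not the first.
\end{abstract}

\section{Introduction}

An IoT device often acts on a local copy of a model that an edge server keeps revising. Downloading every revision is expensive, while skipping revisions degrades decisions. Elapsed time, the classical measure of freshness~\cite{kaul}, says little about this degradation, since the server model may stand still, jump, or return to an earlier state.

Wan, Hosseinalipour, Chakareski and Shi~\cite{wan} measure staleness by \emph{Age of Intelligence} (AoInt), the gap in action value between the current and cached models. Their server sends a scalar \emph{beacon} that bounds each one-step change, and the device refreshes when the accumulated beacons exceed a threshold $\Gamma$. If the beacons sum to $W$ over $H=T-1$ rounds, their main theorem bounds the regret by $H\Gamma$ and the number of refreshes by $W/\Gamma$. With refresh cost $c$ and advance knowledge of $W$, the joint cost is at most $2\sqrt{cHW}$. This leaves open whether the constant $2$ is needed, and how close a policy can come to the best schedule for the path that actually occurs.

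Several lines of work bear on these questions. If staleness is replaced by accumulated beacons, the problem becomes TCP acknowledgment. Its optimal competitive ratios are $2$ for deterministic~\cite{dgs} and $e/(e-1)$ for randomized algorithms~\cite{kkr}; see~\cite{hks} for recent regret guarantees. True staleness can decrease, however, and we show that every policy using only beacons has ratio $\Omega(\sqrt T)$. Logarithmic ratios are familiar from online facility location~\cite{meyerson,fotakis}, and from function tracking and service migration~\cite{bs,bfgss}, where an update may move to any point. Here only the current model can be installed.

The closest work is that of Usami~\cite{usami}, who studies this restriction in metric spaces. For unknown variation $W$, that paper obtains cost $c+4\sqrt{cTW}$, and about $3\sqrt{cTW}$ when $T$ is known and $c/T<W\le cT$. It places the minimax constant between $\sqrt2-\frac12$ and $2+\sqrt2$. It also gives a lower bound of order $\ln T/\ln\ln T$ on the competitive ratio, but does not determine the ratio.

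Our contributions are as follows. First, a deterministic policy attains the hindsight-tuned tradeoff of~\cite{wan} on every path, together with the optimal deterministic ratio (Theorem~\ref{thm:det}). Second, a randomized policy lowers the constant from $2$ to $\sqrt2$ and attains the optimal randomized ratio (Theorem~\ref{thm:rand}). Third, we prove matching lower bounds (Theorem~\ref{thm:lower}). Table~\ref{tab} summarizes the results.

\begin{table}[h]
\centering
\begin{tabular}{lccc}
\toprule
Policy & Needs $W$ & Coefficient of $\sqrt{cHW}$ & Competitive ratio\\
\midrule
Threshold rule~\cite{wan} & yes & $2$ & $\Omega(\sqrt T)$\\
Clipped rule~\cite{usami} & no & $3$ & not determined\\
\Det & no & $2$ & $L/(\ell-\ln\ell+O(1))$\\
\Rand & no & $\sqrt2+o(1)$ & $L/(\ell+O(1))$\\
\bottomrule
\end{tabular}
\caption{Guarantees, with $L=\ln T$ and $\ell=\ln\ln T$. The last two rows are optimal among deterministic and randomized policies, respectively.}
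\label{tab}
\end{table}

We borrow several standard tools: the rent-or-buy rule~\cite{dgs}, epochs that end when every fixed state has become expensive~\cite{bls,bfgss}, geometric schedules with a random offset~\cite{ckny}, and the be-the-leader inequality~\cite{kv}. Saving a budget before a riskier stage also appears in~\cite{hks}. Our ratio lower bounds refine the geometric constructions of~\cite{fotakis,bs} and use the candidate prefix of~\cite{usami}.

\section{Problem Formulation and Age of Intelligence}

The objective of~\cite{wan} is a sum over devices, so we consider one device. The server holds model $\theta_t$ in round $t\in\{1,\dots,T\}$, and the path is fixed independently of the policy's random choices. For a context distribution $\mu$ and a utility $h\in[0,1]$, put
\[
v_t=\E_{s\sim\mu}\max_a\E_{y\sim p_{\theta_t}(\cdot\mid s)}h(a,y).
\]
Acting in round $t$ with model $\theta_u$ has AoInt $v_t-v_u$. We charge its magnitude $|v_t-v_u|$, so our regret bounds also cover the signed quantity. Only the following properties of this loss are used.

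\begin{assumption}\label{ass}
The loss $d(u,t)$ is a pseudometric on rounds, and the beacons satisfy $q_t\ge d(t-1,t)$. Before deciding in round $t$, the policy learns $q_t$ and $d(u,t)$ for $u\le t$.
\end{assumption}

For $d(u,t)=|v_u-v_t|$, the server only needs to send $v_t$ along with the beacon. The parameter-based variant of~\cite{wan} corresponds to taking $d(u,t)$ proportional to $\|\theta_u-\theta_t\|_F$.

\begin{definition}[Joint Cost and Competitive Ratio]
A schedule is a set of refresh rounds in $\{2,\dots,T\}$, of size $M$. Let $\tau_t$ be its last refresh round up to and including $t$, or $1$ if there is none. Define
\[
\Reg=\sum_{t=2}^T d(t,\tau_t),\qquad J=\Reg+cM,\qquad W=\sum_{t=2}^Tq_t,
\]
and let $J^*$ be the minimum of $J$ over all schedules. The competitive ratio of a policy is the least $\rho$ such that $\E J\le\rho J^*$ on every path of length $T$.
\end{definition}

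Throughout, $L=\ln T$, $\ell=\ln\ln T$, and $\lambda$ is defined by $\lambda^\lambda=T$. Hence $\lambda\ln\lambda=L$ and $\ln\lambda=\ell-\ln\ell+o(1)$.

When $\mu$ is unknown, \cite{wan} uses $N$ i.i.d.\ probes $s_1,\dots,s_N$, independent of the path, and the beacons
\[
q_t=\kappa\Big(\frac1{2N}\sum_{i=1}^N D_{\rm KL}\big(p_{\theta_t}(\cdot\mid s_i)\,\|\,p_{\theta_{t-1}}(\cdot\mid s_i)\big)\Big)^{1/2},\qquad\kappa>1 .
\]
Under the probe requirement of that paper, with probability at least $1-\delta$,
\begin{equation}\label{eq:event}
|v_t-v_{t-1}|\le q_t\quad\text{for all }t.
\end{equation}
The same probes supply a loss that fits Assumption~\ref{ass}.

\begin{proposition}[Probe Certificate]\label{prop:probe}
Suppose \eqref{eq:event} has probability at least $1-\delta$. Let $\hat v_t$ be the probe average corresponding to $v_t$, and let $\varepsilon=\sqrt{\ln(2T/\delta')/(2N)}$. For $u\le t$ put $Q(u,t)=q_{u+1}+\dots+q_t$ and
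\[
\hat d(u,t)=\hat d(t,u)=\min\{Q(u,t),\ |\hat v_u-\hat v_t|+2\varepsilon\}.
\]
Then $\hat d$ satisfies Assumption~\ref{ass}. With probability at least $1-\delta-\delta'$, all pairs satisfy $|v_u-v_t|\le\hat d(u,t)\le|v_u-v_t|+4\varepsilon$.
\end{proposition}

\begin{proof}
Pinsker's and Jensen's inequalities give $|\hat v_t-\hat v_{t-1}|\le q_t$. Hence both terms in the minimum are at least $|\hat v_u-\hat v_t|$. Consider $\hat d(u,r)+\hat d(r,t)$. If both minima are attained by $Q$, the sum is at least $Q(u,t)$. Otherwise it is at least $|\hat v_u-\hat v_t|+2\varepsilon$. This proves the triangle inequality, and the other requirements are immediate. By Hoeffding's inequality, $\max_t|\hat v_t-v_t|\le\varepsilon$ with probability at least $1-\delta'$. Together with \eqref{eq:event}, this gives the two-sided bound.
\end{proof}

\section{Algorithm Design}

In the algorithms and proofs of this section we rescale so that $c=1$. All implied constants are absolute. Intervals are sets of rounds. For $I=(s,t]$, define
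\[
w(I)=\sum_{u\in I}q_u,\qquad \Phi(I)=\sqrt{|I|\,w(I)},\qquad \Disp(s,t)=\min_{y\in I}\sum_{u\in I}d(u,y).
\]
A minimizer $y$ is called a \emph{center}. By Cauchy--Schwarz, $\Phi$ is superadditive over disjoint subintervals, and $\Phi((1,T])=\sqrt{HW}$.

If the latest refresh before round $t$ was at $\tau$, write
\[
S_t=\sum_{u=\tau+1}^t d(u,\tau),\qquad G_t=\sum_{u=\tau+1}^t d(u,t).
\]
These are the losses of the cached and current models on $(\tau,t]$. Note that $S_t\le\Phi((\tau,t])^2$.

A \emph{rental phase} waits until $S_t>1$ and then refreshes. A completed rental phase $I$ has $\Phi(I)>1$. One cut short by the horizon has no refresh and has loss at most $\min\{1,\Phi(I)^2\}$. In both cases,
\begin{equation}\label{eq:rent}
\text{its loss and its refresh count are each at most }\min\{1,\Phi(I)\}.
\end{equation}
Rental phases alone therefore give $J\le2\sqrt{HW}$. They can be far from $J^*$, because every refresh may land on a short-lived outlier.

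Both of our policies follow Algorithm~\ref{alg}. Each epoch starts with a \emph{warm-up} that respects the variation bound. If one model would have served the whole warm-up well, the policy switches to a \emph{ladder} of increasingly rare refreshes. The parameters are $K\ge K_0$, where $K_0\ge4$ is a sufficiently large absolute constant, and $A=\lceil K^{3/4}\rceil$.

\begin{algorithm}[h]
\caption{Common frame of \Det{} and \Rand{} (stop after round $T$)}
\label{alg}
\begin{algorithmic}[1]
\State Run one rental phase, the \emph{opening}
\Loop
\State Start an epoch; let $s$ be the round of the latest refresh
\State Run the warm-up, which ends with a refresh in some round $\sigma_0$
\If{$\Disp(s,\sigma_0)\le4$}
\State Follow the ladder rule in rounds $t>\sigma_0$ while $\Disp(s,t)\le4$
\State In the first round with $\Disp(s,t)>4$, refresh instead
\EndIf
\State Close the epoch
\EndLoop
\end{algorithmic}
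\end{algorithm}

For both policies, the epochs and $\sigma_0$ depend only on the path. When a ladder is entered, let $(\sigma_0,e]$ be the possibly empty interval governed by its rule, so that $\Disp(s,e)\le4$. We count the closing refresh as part of the ladder's cost. For a schedule $z$, let $X^z$ and $M^z$ be its loss and its number of refreshes in the epoch under discussion.

\begin{lemma}[Epoch Accounting]\label{lem:epoch}
Let $R,\Lambda,B\ge0$. Suppose that, for every schedule $z$, the expected cost of every epoch is at most $R+\Lambda X^z+BM^z$. Then $\E J\le\max\{R+B+2,\ R/2+\Lambda\}\,J^*$.
\end{lemma}

\begin{proof}
Let $z$ be optimal, and consider a closed epoch $(s,t]$. If $M^z=0$, then $z$ holds one model $y$ throughout the epoch. The round $y'\in(s,t]$ nearest to $y$ satisfies $d(u,y')\le2d(u,y)$ for all $u\in(s,t]$. Thus $X^z\ge\Disp(s,t)/2>2$. In every closed epoch, therefore, $1\le M^z+X^z/2$, and the expected cost is at most $(R+B)M^z+(R/2+\Lambda)X^z$.

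If the opening never ends, the policy never refreshes and pays at most $1$, which is optimal. Otherwise the opening costs the policy at most $2$ and costs $z$ at least $1$. At most one epoch is not closed. Charge its term $R$, and the cost of the opening, to the cost of $z$ in the opening.
\end{proof}

\subsection{Deterministic Synchronization}

The warm-up of \Det{} consists of $A$ rental phases. For the ladder, set
\[
\alpha=\frac1{\ln K},\qquad\gamma=\frac{\alpha}{8K},\qquad n_0=2 .
\]
Ladder phase $j\ge1$ starts after the refresh at $\sigma_{j-1}$. Write $k=t-\sigma_{j-1}$ for its age in round $t$.
\begin{enumerate}
\item The phase becomes \emph{ripe} at the first age $k\ge n_{j-1}$ with $S_t>\alpha$. Call this age $r_j$.
\item The policy refreshes at the first age $k\ge r_j$ with $G_t\le\gamma(k/r_j)^2$. Call this age $n_j$, and put $\sigma_j=\sigma_{j-1}+n_j$.
\end{enumerate}
Thus the current model must have fitted the recent past well, and this requirement loosens as the policy waits.

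We first show that the ladder is entered only after the warm-up has left some of its budget unused.

\begin{lemma}[Warm-Up Surplus]\label{lem:surplus}
If $\Disp(s,\sigma_0)\le4$, then $\Phi((s,\sigma_0])\ge1.3(A-159)$.
\end{lemma}

\begin{proof}
Let $s=t_0<\dots<t_A=\sigma_0$ be the refresh rounds, and let $y$ be a center of $(s,\sigma_0]$. Put $D_j=d(t_j,y)$. Let rental phase $j$ have length $\nu_j$ and beacon sum $w_j$, and let $f_j$ be the sum of $d(u,y)$ over it. The refresh rule gives $\nu_jw_j>1$ and $\nu_jD_{j-1}>1-f_j$.

Call phase $j$ light if $f_j\le1/20$. Since $\sum_jf_j\le4$, at most $79$ phases are not light. A light phase contains a round $u$ with $d(u,y)\le1/(20\nu_j)<w_j/20$. Hence
\[
w_j\ge d(t_{j-1},u)+d(u,t_j)\ge D_{j-1}+D_j-w_j/10 .
\]
Let $\mathcal J$ be the set of $j\ge2$ for which phases $j-1$ and $j$ are both light. Then $|\mathcal J|\ge A-159$. Summing over the light phases counts $D_{j-1}$ twice for each $j\in\mathcal J$, so
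\[
1.1\,w((s,\sigma_0])\ge2\sum_{j\in\mathcal J}D_{j-1}\ge1.9\sum_{j\in\mathcal J}\frac1{\nu_j}\ge\frac{1.9\,|\mathcal J|^2}{\sigma_0-s}.
\]
Finally, $1.9/1.1>1.3^2$.
\end{proof}

Suppose the ladder completes $m$ phases. Put $I_0=\{\sigma_0\}$, $I_j=(\sigma_{j-1},\sigma_j]$ for $1\le j\le m$, and $I_{m+1}=(\sigma_m,e]$. Set $n_{m+1}=e+1-\sigma_m$, and set $r_{m+1}=n_{m+1}$ if the last phase never ripens. In every phase, the ages $1,\dots,n_j-1$ are rounds of $I_j$ without a refresh.

\begin{lemma}[One Ladder Phase]\label{lem:phase}
Fix any round $y$. Let $f_j=\sum_{u\in I_j}d(u,y)$ and $g_j=f_{j-1}+f_j$.
\begin{enumerate}
\item[(a)] If $1\le j\le m+1$ and $g_j\le4$, the loss in $I_j$ is both $O(\gamma^{-1/2})$ and $O(\alpha+Kg_j)$.
\item[(b)] If $1\le j\le m$, then $\displaystyle\frac{n_j}{n_{j-1}}\ge\max\Big\{1,\frac{\alpha-f_j}{4\gamma+28f_{j-1}}\Big\}$. In particular, $\displaystyle\ln\frac{n_j}{n_{j-1}}\ge\ln K-\frac{7g_j}\gamma$.
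\end{enumerate}
\end{lemma}

\begin{proof}
We first show that
\begin{equation}\label{eq:wait}
(n_j/r_j)^2\le4+27f_j/\gamma .
\end{equation}
We may assume $n_j\ge2r_j$. Among the $\lceil n_j/2\rceil$ ages in $[\lfloor n_j/2\rfloor,n_j-1]$, choose an age $k$ whose round $t$ has $d(t,y)\le2f_j/n_j$. Then $G_t\le f_j+k\,d(t,y)\le3f_j$. The phase was ripe at $t$ and did not refresh, so $\gamma(k/r_j)^2<3f_j$. Since $k\ge n_j/3$, this proves \eqref{eq:wait}.

Let $D=d(\sigma_{j-1},y)$. For $j\ge2$, the triangle inequality gives $n_{j-1}D\le G_{\sigma_{j-1}}+f_{j-1}$. The refresh test and \eqref{eq:wait} for phase $j-1$ then give
\begin{equation}\label{eq:quality}
n_{j-1}D\le4\gamma+28f_{j-1}.
\end{equation}
This also holds for $j=1$, since $n_0D=2f_0$.

(a) If $r_j\le n_{j-1}$, then \eqref{eq:quality} bounds $r_jD$. Otherwise $S_t\le\alpha$ at age $r_j-1\ge2$, which gives $(r_j-1)D\le\alpha+f_j$. In both cases $r_jD\le2\alpha+28g_j$. By \eqref{eq:wait} and $g_j\le4$, the loss is at most
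\[
n_jD+f_j\le\big(2+6\sqrt{g_j/\gamma}\big)(2\alpha+28g_j)+g_j
=O\big(\alpha+\alpha\sqrt{g_j/\gamma}+g_j\gamma^{-1/2}\big).
\]
This is $O(\gamma^{-1/2})$. It is also $O(\alpha+Kg_j)$, because $\alpha\sqrt{g_j/\gamma}\le\alpha+8Kg_j$ and $\gamma^{-1/2}\le3K$.

(b) We have $n_j\ge r_j\ge n_{j-1}$, and ripeness gives $\alpha<n_jD+f_j$. Combining this with \eqref{eq:quality} proves the first claim. If $f_j\le\alpha/2$, the ratio is at least $K/(1+7g_j/\gamma)$, which implies the second claim. If $f_j>\alpha/2$, then $7g_j/\gamma>\ln K$ and the second claim is trivial.
\end{proof}

\begin{lemma}[Deterministic Ladder]\label{lem:detladder}
Let $x=\Phi((\sigma_0,e])$.
\begin{enumerate}
\item[(a)] The ladder's loss and its refresh count are each at most $x+O(K^{2/3})$.
\item[(b)] For every schedule $z$, its cost is at most
$(1+O(\alpha))\log_KT+O(K)X^z+O(K^{2/3})(1+M^z)$.
\end{enumerate}
\end{lemma}

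\begin{proof}
(a) Apply Lemma~\ref{lem:phase} with $y$ a center of $(s,e]$. Then $\sum_{j\ge0}f_j\le4$, so \emph{every} phase has loss $O(\gamma^{-1/2})$. If $j\le m$ and $g_j\le\alpha/300$, part (b) of that lemma gives $n_j\ge4n_{j-1}$. Since $\sum_jg_j\le8$, at most $2400\ln K$ phases have larger $g_j$. If $m\ge1$, ripeness gives $n_1w(I_1)>\alpha$, and so
\[
x^2\ge n_mw(I_1)\ge\alpha\,4^{\,m-1-2400\ln K}.
\]
Hence $m+1=O(\ln K+\ln(1+x))$. The loss and the refresh count are thus at most $a\ln K+a\ln(1+x)$ for some $a=O(\sqrt{K\ln K})$. The claim follows from
\begin{equation}\label{eq:log}
a\ln(1+x)\le x+a\ln a\qquad(a\ge1,\ x\ge0).
\end{equation}

(b) First suppose $X^z\le4$. Call $j$ clean if $z$ does not refresh in $I_{j-1}\cup I_j$. At most $2M^z$ phases are not clean, and each of them costs $O(\gamma^{-1/2})=O(K^{2/3})$.

For clean $j$, apply Lemma~\ref{lem:phase} with $y$ the model that $z$ holds on $I_{j-1}\cup I_j$. The resulting numbers $g_j$ are at most $4$ and sum to at most $2X^z$. Let $m'$ be the number of clean completed phases. Since $n_j$ is nondecreasing for $j\le m$,
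\[
\ln T\ge\sum_{j=1}^m\ln\frac{n_j}{n_{j-1}}\ge m'\ln K-\frac{14X^z}{\gamma},
\qquad\text{so}\qquad m'\le\log_KT+112KX^z .
\]
The clean phases and the closing refresh cost at most $(1+O(\alpha))(m'+1)+O(K)X^z$. This proves the claim when $X^z\le4$.

If $X^z>4$, repeat the argument with a center of $(s,e]$ as $y$ in all phases. Every phase is then treated as clean, and the center's total loss is at most $4<X^z$.
\end{proof}

Let $C\ge1$ be an absolute constant such that the coefficient of $X^z$ is at most $CK$ in Lemma~\ref{lem:detladder}(b) and in Lemma~\ref{lem:randladder}(b) below. Both policies use
\[
K=\max\{K_0,\ \lambda/(4C)\}.
\]

\begin{theorem}[Deterministic Regret--Refresh Tradeoff]\label{thm:det}
Under Assumption~\ref{ass}, for every $T\ge2$ and every path, \Det{} satisfies
\begin{equation}\label{eq:det}
\Reg\le\sqrt{cHW},\qquad M\le\sqrt{HW/c},\qquad J\le2\sqrt{cHW}=\inf_{\Gamma>0}\Big(H\Gamma+\frac{cW}\Gamma\Big).
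\end{equation}
As $T\to\infty$, its competitive ratio is at most
\[
\Big(1+O\Big(\frac1{\ln\lambda}\Big)\Big)\lambda=\frac{\ln T}{\ln\ln T-\ln\ln\ln T+O(1)} .
\]
\end{theorem}

The bounds in \eqref{eq:det} are those of~\cite{wan} at the threshold that is best in hindsight, with no additive term. The ratio bound is stronger when the model fluctuates without moving far. For example, if the model alternates between two values at distance $c/T$, then $2\sqrt{cHW}$ is of order $c\sqrt T$, whereas $J^*\le c$.

\begin{proof}
Partition $(1,T]$ into the epochs that enter a ladder and the remaining rental phases. On the latter, \eqref{eq:rent} applies. In an epoch that enters a ladder, \eqref{eq:rent} and Lemma~\ref{lem:detladder}(a) bound both the loss and the refresh count by $A+x+O(K^{2/3})$. By Lemma~\ref{lem:surplus} and superadditivity, this epoch has $\Phi\ge1.3(A-159)+x$. Since $A\ge K^{3/4}$, the latter quantity is the larger once $K_0$ is large enough. Summing over the partition proves \eqref{eq:det}.

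A warm-up costs at most $2A$. By Lemma~\ref{lem:detladder}(b), Lemma~\ref{lem:epoch} applies with
\[
R=(1+O(\alpha))\log_KT+O(K^{3/4}),\qquad\Lambda=CK,\qquad B=O(K^{2/3}).
\]
For large $T$ we have $\ln K=\ln\lambda-O(1)$. Hence $R=(1+O(1/\ln\lambda))\lambda$ and $\Lambda=\lambda/4\le R/2$. The ratio is therefore at most $R+B+2$.
\end{proof}

\subsection{Randomized Synchronization}

Randomization helps in both stages. In the warm-up, it halves the average backlog for a given refresh rate. In the ladder, it allows the spacing to grow by a factor of order $K\ln K$ instead of $K$ at the same order of loss.

For the warm-up of \Rand, let $n=t-s$ and define
\[
w_n=w((s,t]),\qquad \Psi_n=\sqrt{2nw_n},\qquad \Gamma_n=\sqrt{2w_n/n}.
\]
The policy waits until the first $n=n^\circ$ with $nw_n>1$. It then refreshes and draws $Y$ uniformly from $[0,1)$. In each later round it computes
\[
a_n=\frac{q_t}{\Gamma_n}+\frac1{2(n-1)},
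\]
refreshes if $Y+a_n\ge1$, and replaces $Y$ by $(Y+a_n)\bmod1$. Overriding these rules, the warm-up ends with a refresh in the first round with $\Psi_n>A$.

\begin{lemma}[Randomized Warm-Up]\label{lem:clock}
A warm-up $I$, whether completed or cut short, has expected cost at most $\min\{\sqrt2\,\Phi(I),A\}+O(\ln A)$.
\end{lemma}

\begin{proof}
The rounds up to $n^\circ$ and the final refresh cost at most $3$ in total. Consider the rounds in between. Each update rotates $Y$ by an amount determined by the path, so $Y$ stays uniform.

Let $Q$ be the beacon sum since the latest refresh. We claim that $Q\le Y\Gamma_n$ after each round. This is clear after a refresh. Otherwise, use
\[
\Gamma_{n-1}\le\Gamma_n\sqrt{\frac n{n-1}}\le\Gamma_n\Big(1+\frac1{2(n-1)}\Big).
\]
In terms of the old value of $Y$, the new value of $Q$ is at most $Y\Gamma_{n-1}+q_t\le(Y+a_n)\Gamma_n$, as claimed. The expected cost of the round is therefore at most $\Gamma_n/2+a_n$.

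We have $\Psi_n=n\Gamma_n/2+w_n/\Gamma_n$. By AM--GM, $\Psi_{n-1}\le(n-1)\Gamma_n/2+w_{n-1}/\Gamma_n$. Thus
\[
\Gamma_n/2+a_n\le\Psi_n-\Psi_{n-1}+\frac1{2(n-1)} .
\]
The differences telescope to at most $\min\{\sqrt2\,\Phi(I),A\}$. The rounds considered have $\Psi_n\le A$ and $w_n>1/n^\circ$, hence $n^\circ<n\le A^2n^\circ$. The remaining terms thus sum to $O(\ln A)$.
\end{proof}

The ladder of \Rand{} divides time into consecutive blocks. Block $B_0$ starts after $\sigma_0$, contains no refresh, and ends with the first round in which $S_t>1$. If its length is $r$, block $B_i$ has nominal length $2^ir$. The last block, say $B_m$, is truncated at $e$. For $1\le i\le m$, define
\[
\Delta_i=\frac1{|B_{i-1}|}\sum_{u'\in B_{i-1}}\sum_{u\in B_i}d(u,u').
\]
Let $\eta=K^{-1/2}$ and $P=\lceil\log_2(K\ln K)\rceil$, and draw $U$ uniformly from $\{0,\dots,P-1\}$. Block $i\ge1$ is \emph{active} if
\[
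i=1,\qquad\text{or}\qquad i\equiv U\pmod P,\qquad\text{or}\qquad\Delta_{i-1}>\eta .
\]
This is known when the block starts. In each active block, the policy independently draws one round uniformly from the nominal block. It refreshes in that round if the ladder is still running.

\begin{lemma}[Randomized Ladder]\label{lem:randladder}
Let $x=\Phi((\sigma_0,e])$.
\begin{enumerate}
\item[(a)] The ladder's expected cost is at most $x+O(K^{2/3})$.
\item[(b)] For every schedule $z$, it is at most
$\ln T/\ln(K\ln K)+O(K)X^z+O(\sqrt K)(1+M^z)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For any round $y$, the triangle inequality gives
\begin{equation}\label{eq:delta}
\Delta_i\le2\sum_{u\in B_{i-1}\cup B_i}d(u,y).
\end{equation}
Taking $y$ to be a center of $(s,e]$ gives $\sum_i\Delta_i\le16$. So at most $16\sqrt K$ indices have $\Delta_i>\eta$, and the ladder makes at most $m/P+O(\sqrt K)$ refreshes. Any two rounds of $(s,e]$ are within distance $4$, so the loss in $B_0$ is at most $5$.

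For $i\ge1$, bound the loss in $B_i$ by the sum of two terms. One is the loss over all of $B_i$ of the model installed in $B_i$, if any. The other is the loss over all of $B_i$ of the model inherited at its start.

Passing through a uniform round of $B_{i-1}$ shows that the first term has expectation at most $2\Delta_i$. For $i=1$, the same argument bounds the second term by $\Delta_1+10$.

Now let $i\ge2$. Condition on $U$, and let $p<i$ be the latest active block before $i$. The inherited model is uniform on $B_p$. Independent uniform rounds of complete blocks $B_{l-1}$ and $B_l$ have expected distance $\Delta_l/(2^lr)$. Chaining through $B_{p+1},\dots,B_{i-1}$ bounds the expected second term by
\[
\sum_{l=p+1}^{i}2^{\,i-l}\Delta_l .
\]
A given $\Delta_l$ appears in these sums only for $i$ from $l$ up to the first active index that is at least $l$. If $\Delta_l>\eta$, its total weight is therefore at most $3$. In any case, its total weight is at most $2^{V+1}$, where $V=(U-l)\bmod P$ is uniform. Since $\E\,2^{V+1}\le2^{P+1}/P\le4K$, the ladder's expected cost is at most
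\begin{equation}\label{eq:randcost}
\frac mP+O(\sqrt K)+4K\sum_{l=1}^m\min\{\Delta_l,\eta\}.
\end{equation}

(a) The quantity \eqref{eq:randcost} is $O(\sqrt K)(m+1)$. If $m\ge1$, then $r\,w(B_0)>1$ and $|B_{m-1}|=2^{m-1}r$, so $x^2\ge2^{m-1}$. Hence $m+1=O(1+\ln(1+x))$, and \eqref{eq:log} proves the claim.

(b) We have $m\le1+\log_2T$, so $m/P\le1+\ln T/\ln(K\ln K)$. For at most $2M^z$ indices $l$, the schedule $z$ refreshes in $B_{l-1}\cup B_l$. Each of them contributes at most $4K\eta=4\sqrt K$ to \eqref{eq:randcost}. For the other indices, apply \eqref{eq:delta} with $y$ the model held by $z$. Their values $\Delta_l$ sum to at most $4X^z$.
\end{proof}

\begin{theorem}[Randomized Regret--Refresh Tradeoff]\label{thm:rand}
Under Assumption~\ref{ass}, as $T\to\infty$ and uniformly over paths, \Rand{} satisfies
\[
\E J\le(1+o(1))\sqrt{2cHW}+O(c\ln\ln T)
\qquad\text{and}\qquad
\E J\le\frac{\ln T}{\ln\ln T+O(1)}\,J^* .
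\]
\end{theorem}

The first bound improves the leading constant of~\cite{wan} by a factor $\sqrt2$, without knowledge of $W$. Theorem~\ref{thm:lower} shows that even an offline schedule cannot improve it further in the worst case.

\begin{proof}
Consider an epoch $I$ whose warm-up is completed. By Lemmas~\ref{lem:clock} and~\ref{lem:randladder}(a), its expected cost is at most $\sqrt2\,\Phi(I)+O(K^{2/3})$. Also $\sqrt2\,\Phi(I)>A\ge K^{3/4}$, so this cost is at most $(1+O(K^{-1/12}))\sqrt2\,\Phi(I)$. The opening and a possible unfinished warm-up exceed their share of $\sqrt2\,\Phi$ by $O(\ln K)=O(\ell)$. Superadditivity proves the first bound.

By Lemmas~\ref{lem:clock} and~\ref{lem:randladder}(b), Lemma~\ref{lem:epoch} applies with
\[
R=\frac{L}{\ln(K\ln K)}+O(K^{3/4}),\qquad\Lambda=CK,\qquad B=O(\sqrt K).
\]
For large $T$, $\ln(K\ln K)=\ln(\lambda\ln\lambda)-O(1)=\ell-O(1)$. Moreover, $K^{3/4}=O(L/\ell^2)$ and $\Lambda=\lambda/4\le R/2$. The ratio is therefore at most $R+B+2=L/(\ell+O(1))$.
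\end{proof}

\begin{corollary}[Synchronization from Probes]
In the setting of Proposition~\ref{prop:probe}, run either policy with the loss $\hat d$. With probability at least $1-\delta-\delta'$ over the probes, the bounds of Theorems~\ref{thm:det} and~\ref{thm:rand} hold for the true loss $|v_u-v_t|$. Here $W$ is the sum of the KL beacons, and $J^*$ is replaced by $J^*+4\varepsilon H$.
\end{corollary}

\begin{proof}
On the event of Proposition~\ref{prop:probe}, the $\hat d$-cost of every schedule is at least its true cost and exceeds it by at most $4\varepsilon H$.
\end{proof}

\section{Lower Bounds}

Fix $c>0$ and let $T\to\infty$; implied constants may now depend on $c$. We use one context, binary outcomes with $p_\theta(1)=\theta\in[\frac12,1]$, and $h(a,y)=\mathbf 1\{a=y\}$. Then $v_t=\theta_t$. We take $d(u,t)=|\theta_u-\theta_t|$ and $q_t=d(t-1,t)$. Policies may know $T$ and observe every model as it arrives.

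\begin{theorem}[Optimality]\label{thm:lower}
For all sufficiently large $T$, the following hold.
\begin{enumerate}
\item[(a)] Every deterministic policy has a path with $W>0$ and $J\ge2(1-H^{-1/2})\sqrt{cHW}$.
\item[(b)] Some path with $W=\frac12$ has $J^*\ge\sqrt{2cHW}-c-\frac12$.
\item[(c)] Every deterministic policy has competitive ratio at least $\lambda-4$.
\item[(d)] Every randomized policy has competitive ratio at least $L/(\ell+O(1))$.
\end{enumerate}
\end{theorem}

Together with Theorems~\ref{thm:det} and~\ref{thm:rand}, parts (c) and (d) determine both optimal ratios up to the $O(1)$ terms in their denominators. The two ratios differ by $(1+o(1))L\ln\ell/\ell^2$.

\begin{proof}
(a) Fix two models at distance $q=c/\sqrt H$. In each round, show the one that the policy does not hold. Then $0<W\le q(M+1)$ and
\[
J=cM+q(H-M)\ge(1-H^{-1/2})\big(c(M+1)+qH\big)\ge2(1-H^{-1/2})\sqrt{cHW}.
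\]

(b) This is the ramp calculation of~\cite{usami}. Let $\theta_t=\frac12+(t-1)q$ with $q=1/(2H)$. A schedule with $M$ refreshes splits the $T$ rounds into $M+1$ segments, and a segment of length $n$ has loss $qn(n-1)/2$. Its cost is thus at least
\[
cM+\frac{qT^2}{2(M+1)}-\frac{qT}2\ge T\sqrt{2cq}-c-\frac12\ge\sqrt{2cHW}-c-\frac12 .
\]

The remaining parts share a construction. A prefix shows several \emph{candidates} spaced $\xi$ apart, one per round and starting at $\frac12$. A target $p$ is chosen among them. Then level $j=1,2,\dots$ repeats the value $p+\rho_j$, where $\rho_j=\xi k^{-j}$. After the last level, the path stays at $p$. If the policy does not hold $p$ at the end of the prefix, then it enters level $j$ holding another candidate or the value of an earlier level. Consequently,
\begin{equation}\label{eq:gap}
\text{it loses at least $(k-1)\rho_j$ per round of level $j$ until it refreshes.}
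\end{equation}

(c) Use two candidates, $\xi=\min\{c,\frac14\}$, and $k=\lfloor\lambda\rfloor-1$, with $k$ levels. Let $p$ be the candidate that the policy does not hold after round $2$. End level $j$ when the policy refreshes or after $\lceil c/\rho_j\rceil$ rounds, whichever comes first. The total length is $O(k^k)=O(T/\lambda)$, so the construction fits.

Let $a_j$ be $\rho_j$ times the number of non-refresh rounds in level $j$. If the policy refreshes in this level, it pays at least $c+(k-1)a_j$ by \eqref{eq:gap}. If it does not, then $a_j\ge c$ and it pays at least $(k-1)a_j\ge c+(k-2)a_j$. The schedule that holds $p$ pays at most $c$ in the prefix and at most $a_j+\rho_j$ in level $j$. Since $\sum_j\rho_j\le c/(k-1)$,
\[
J\ge kc+(k-2)\sum_ja_j,\qquad J^*\le\frac{kc}{k-1}+\sum_ja_j .
\]
Hence $J/J^*\ge k-2\ge\lambda-4$.

(d) Let $k=\lceil L\rceil$, $m=\lfloor L/\ln k\rfloor-3$ and $\xi=\min\{c,1\}/m^3$. Use $m$ candidates and $m$ levels, and choose $p$ uniformly at random. Give level $j$ the fixed length $\lceil c/((k-1)\rho_j)\rceil$. The total length is $O(m^3k^{m-1})$, which is at most $k^{m+3}\le T$ for large $T$.

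The prefix is independent of $p$, so the policy holds $p$ at its end with probability $1/m$. Otherwise, by \eqref{eq:gap}, it pays at least $c$ in every level. Some fixed target therefore gives $\E J\ge(m-1)c$. Installing $p$ when it appears in the prefix shows that
\[
J^*\le c+m^2\xi+\sum_{j=1}^m\Big(\frac c{k-1}+\rho_j\Big)=c\,(1+O(1/\ell)).
\]
The ratio is thus at least $(1-O(1/\ell))L/\ell$.
\end{proof}

Finally, our ratios cannot be reached with the one-step signals of~\cite{wan} alone.

\begin{proposition}[Beacons Alone]
A possibly randomized policy that sees only $T$, $c$, $W$, and the KL or parameter beacons has competitive ratio $\Omega(\sqrt T)$.
\end{proposition}

\begin{proof}
Let $q=c/\sqrt T$. Use one context, four outcomes $(i,\pm)$ with $i\in\{1,2\}$, and one action whose utility is the indicator of $+$. For $b\in\{-1,1\}^2$, let the model $\theta=qb$ assign probability $(1\pm2qb_i)/4$ to $(i,\pm)$. Flipping one sign changes the value by $q$. All flips have the same KL divergence and the same parameter distance.

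Start from $b=(-1,-1)$. The first path flips $b_1$ in rounds $2$ and $3$. The second flips $b_1$ in round $2$ and $b_2$ in round $3$. Both are constant afterwards, so their beacons coincide. If the policy ever refreshes with probability at least $\frac12$, then the first path has $\E J\ge c/2$ and $J^*\le q$. Otherwise the second path has $\E J\ge(T-2)q$ and $J^*\le c+q$.
\end{proof}

\section{Conclusion}

We determined the optimal constants in the regret--refresh tradeoff for unknown variation: $2$ for deterministic policies and $\sqrt2$ for randomized ones. We also determined both competitive ratios to second order. In each class, one policy is optimal under both criteria.

The bounds in \eqref{eq:det} hold at every horizon. The other guarantees are asymptotic, the constant $K_0$ is large, and we have not evaluated the policies numerically. Both policies also keep the values or distances seen in the current epoch. Natural next steps are to reduce these constants and this memory, and to identify the $O(1)$ terms in the two ratios.

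\end{document}
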